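# Link-based influence in undirected networks: The exact contagion condition for unimodal threshold densities

Claude

*Autonomous unpublished manuscript*

## Abstract

In link-based influence maximization a spreader creates $k$ links into a network, and a node adopts once the weighted fraction of its adopting neighbours reaches its own random threshold. We ask when a few links can start a large cascade in an undirected network. We answer this exactly for independent thresholds with a common density on $[0,1]$ that is unimodal, apart from a possible second peak at zero. If the mean threshold is at least $1/2$ and the density at zero is at most $1$, the expected number of adopters is $O(k)$ on every unweighted undirected network. Otherwise there are arbitrarily large networks of bounded degree in which a fixed number of links reaches a constant fraction of the nodes in expectation. For unimodal densities only the mean matters, which extends Morris's contagion threshold of $1/2$ to random thresholds. The upper bound follows from a conservation inequality that places no restriction on degrees or cycles, and it has the optimal constant for symmetric unimodal densities. The assumption on the shape of the density cannot be dropped in general. When all ties are weak, a stochastic dominance criterion applies without it, boundary cases aside.

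## Introduction

A program that spreads through peer relations is often launched by one person who can maintain only a few contacts. Oostenbroek et al. [1] modelled this as the Link-based Influence Maximization Problem (LIM), in which a spreader chooses the nodes to connect to and adoption then follows the linear threshold model [2, 3]. In their simulations, new links achieved much less in bidirectional networks than in unidirectional ones. Their proofs assume uniformly distributed thresholds, and they leave other distributions as an open direction.

Both points lead to a question that precedes optimization: for which populations can a few links carry a program through a large network at all? In a directed network, one link to the centre of an outward star suffices. When influence is mutual, a node with many neighbours to influence also has many neighbours holding it back, and the answer depends on the threshold distribution.

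### Current literature

**Deterministic thresholds.** Morris [4] showed that if all nodes have the same threshold, a finite seed can spread through an infinite undirected network only if that threshold is at most $1/2$. His proof tracks the weight of the edges between adopters and non-adopters.

**Uniform thresholds.** Schoenebeck and Tao [5] proved that, with uniform thresholds on an unweighted undirected graph, the expected number of new adopters is at most the number of edges leaving the seed set. This settled a conjecture of Lim, Ozdaglar and Teytelboym [6].

**General thresholds in special networks.** Watts [7] derived a cascade condition for locally tree-like random graphs; see also Lelarge [8]. Meador-Woodruff and Ghoshal [9] recently evaluated it for beta distributions. Pęski [10] studied arbitrary threshold distributions in large networks where each neighbour has a vanishing share of a node's total weight. He identified an integral criterion for the equilibrium that spreads on lattices and survives on all such networks, up to an error that is a small fraction of the whole network.

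### Limits of the existing conditions

These results do not bound the spread in an arbitrary undirected network for, say, bell-shaped thresholds. Morris's argument requires that no adoption enlarges the boundary of the adopting set. With random thresholds many adoptions do, and the cascade selects precisely the nodes with low thresholds. The live-edge description of the model [2] is specific to the uniform distribution. Branching arguments need few short cycles, and laws of large numbers need large degrees.

### The contagion condition

Call a density on $[0,1]$ *quasi-unimodal* if it is non-increasing, then non-decreasing, then non-increasing, where any of these stretches may be empty. This class contains all unimodal densities and all beta densities. Write $m$ for the mean and $f_0$ for the limit of the density at zero.

Our main result, Theorem 5, concerns independent thresholds with a common quasi-unimodal density. It states that the spread per link is bounded over all unweighted undirected networks if and only if

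$$m\ge \tfrac12\quad\text{and}\quad f_0\le 1 .$$

The first inequality is Morris's condition applied to the mean. The second is the negation of Watts's cascade condition in the limit of large degree. Within this class, no arrangement of hubs, clusters or sparse parts creates a third way for a cascade to grow without bound. The theorem includes the critical cases $m=1/2$ and $f_0=1$.

Section "Link-based spread in undirected networks" proves the upper bounds. Section "Spread in different network types" constructs the matching cascades and examines distributions of other shapes. We then apply the results to common distributions and discuss what remains open.

## Link-based spread in undirected networks

### Formal definition

Let $V$ be a finite set of nodes with weights $w(u,v)=w(v,u)\ge0$ and $w(v,v)=0$. The spreader $s\notin V$ has a link of weight $k_v\ge0$ to node $v$. We count both existing and new links, and put $k=\sum_v k_v$. The degree of $v$ is $d_v=k_v+\sum_u w(u,v)$, which we assume to be positive. As in LIM, incoming weights are normalized, so the *exposure* of $v$ to a set $B\subset V$ of adopters is

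$$x_v(B)=\frac{k_v+\sum_{u\in B}w(u,v)}{d_v}.$$

The network is *unweighted* if all $w(u,v)$ and $k_v$ lie in $\{0,1\}$. Classical seeding is covered by merging the seeds into $s$, so that $k$ is the weight of the edges leaving the seed set.

The thresholds $\theta_v\in(0,1]\cup\{\infty\}$ are independent with distribution function $F$. We write $\theta_v=Q(U_v)$, where $Q$ is the quantile function and the $U_v$ are independent and uniform on $(0,1)$. Thus $\theta_v\le x$ exactly when $U_v\le F(x)$.

A node adopts when its exposure is at least its threshold. The final set $A\subset V$ of adopters does not depend on the order of adoption, and it grows when thresholds are lowered. We study the *spread* and the degree-weighted *reach*,

$$\sigma=\mathbb E|A|,\qquad \nu=\mathbb E\sum_{v\in A}d_v .$$

We say that $F$ *admits a global cascade* if, for some fixed $k$ and $c>0$, there are arbitrarily large connected unweighted networks of bounded degree with $\sigma\ge c|V|$.

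Let $A^v$ be the final set when $v$ is *blocked*, meaning that it may not adopt, and put $X_v=x_v(A^v)$. Then $X_v$ is independent of $\theta_v$. Running the process with $v$ blocked and releasing it afterwards shows that

$$v\in A\iff\theta_v\le X_v,\qquad\text{and}\qquad A=A^v\ \text{ if } v\notin A. \tag{1}$$

Hence $\sigma=\sum_v\mathbb E F(X_v)$ and $\nu=\sum_v d_v\,\mathbb E F(X_v)$.

### A conservation inequality

The idea is to extend Morris's accounting by also charging the influence that is spent on nodes that never adopt. For $x\in[0,1]$ define the *loss*

$$L(x)=\mathbb E[\,2\theta-1;\ \theta\le x\,]+x\,\mathbb P(\theta>x)=x-(1-x)F(x)-2\int_0^xF(t)\,dt. \tag{2}$$

For uniform thresholds, $L$ vanishes identically. Since $\int_0^xF\le xF(x)$, we always have

$$L(x)\ge x-(1+x)F(x). \tag{3}$$

**Theorem 1.** *For every threshold distribution and every weighted undirected network,*

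$$\sum_{v\in V}d_v\,\mathbb E L(X_v)\le k .$$

*Proof.* Write $k(B)=\sum_{v\in B}k_v$. Let $w(A)$ be the total weight of the edges inside $A$, and let $\partial$ be the total weight of the edges between $A$ and $V\setminus A$.

List the adopters in order of adoption. Each adopter $v$ receives weight at least $\theta_vd_v$ from the spreader and its predecessors, and each edge inside $A$ is used once. Therefore

$$\sum_{v\in A}\theta_vd_v\le k(A)+w(A). \tag{4}$$

By symmetry of the weights and by (1),

$$\sum_{v\in A}d_v=k(A)+2w(A)+\partial,\qquad \sum_{v\notin A}d_vX_v=k(V\setminus A)+\partial .$$

Combining these three relations and using (1) again gives

$$\sum_{v\in V}d_v\Big[(2\theta_v-1)\mathbf 1\{\theta_v\le X_v\}+X_v\mathbf 1\{\theta_v>X_v\}\Big]\le k. \tag{5}$$

Because $\theta_v$ is independent of $X_v$, the bracket has expectation $\mathbb EL(X_v)$. ∎

### Bounds on the reach and the spread

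The distribution of $X_v$ depends on the whole network. We avoid computing it by bounding $L$ pointwise. Let $f$ be a quasi-unimodal density that is non-increasing on $(0,a)$, non-decreasing on $(a,a')$ and non-increasing on $(a',1)$. It is unimodal if we can take $a=0$.

**Lemma 1.** *Let $f$ be quasi-unimodal. If $0\le c\le 2m-1$ and $(1+c)f_0\le1$, then $L\ge cF$ on $[0,1]$. If $f$ is unimodal, the condition on $f_0$ follows from the condition $0\le c\le 2m-1$.*

*Proof.* The function $\Lambda=L-cF$ is absolutely continuous, with $\Lambda(0)=0$ and $\Lambda(1)=2m-1-c\ge0$. Its derivative is, almost everywhere,

$$g(x)=1-F(x)-(1+c-x)f(x).$$

For $x<x'$ we have

$$g(x')-g(x)=-\int_x^{x'}\big(f(t)-f(x)\big)\,dt-(1+c-x')\big(f(x')-f(x)\big).$$

So $\Lambda$ is convex where $f$ is non-increasing and concave where $f$ is non-decreasing. We consider the three stretches separately.

On $(0,a)$ we have $g\ge g(0+)=1-(1+c)f_0\ge0$, so $\Lambda\ge0$ on $[0,a]$.

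On $(a',1)$ we have $1-F(x)\le(1-x)f(x)$, so $g\le0$. Hence $\Lambda\ge\Lambda(1)\ge0$ on $[a',1]$.

On $[a,a']$ the function $\Lambda$ is concave and is nonnegative at both ends, so it is nonnegative.

If $a=0$, the condition on $f_0$ was not used. It then follows from $0\le\lim_{x\downarrow0}\Lambda(x)/x=1-(1+c)f_0$. ∎

**Theorem 2.** *Let the thresholds have a quasi-unimodal density with $m>1/2$ and $f_0<1$. Then every weighted undirected network satisfies*

$$\nu\le k\cdot\max\Big\{\frac1{2m-1},\ \frac{f_0}{1-f_0}\Big\}.$$

*If the density is unimodal, $m>1/2$ alone implies $\nu\le k/(2m-1)$.*

*Proof.* Take $c=\min\{2m-1,\ 1/f_0-1\}$ in Lemma 1, or $c=2m-1$ in the unimodal case. Theorem 1 then gives $c\nu\le k$. ∎

The constant diverges at $m=1/2$ and at $f_0=1$. The number of adopters nevertheless stays bounded in unweighted networks. The reason is that influence arrives in whole units, so part of it is lost to rounding.

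**Theorem 3.** *Consider undirected networks in which all $w(u,v)$ and $k_v$ are integers.*

*(a) If the thresholds have a quasi-unimodal density with $m\ge1/2$ and $f_0\le1$, then $\sigma\le Ck$, where $C$ depends only on the density.*

*(b) If $F\le F_*$, where $F_*$ has a unimodal density on $[0,1]$ that is symmetric about $1/2$, then $\sigma\le k$.*

*Proof.* Exposures of $v$ are multiples of $1/d_v$, so replacing $\theta_v$ by $\lceil d_v\theta_v\rceil/d_v$ does not change the process. Put $\tau=\lceil d\theta\rceil$ and $\rho_d(t)=\lceil dt\rceil-dt$. Applying (5) to the rounded thresholds gives $\sum_v\mathbb E\,\ell_{d_v}(d_vX_v)\le k$, where

$$\ell_d(j)=\mathbb E[\,2\tau-d;\ \tau\le j\,]+j\,\mathbb P(\tau>j)=dL(j/d)+2\,\mathbb E[\,\rho_d(\theta);\ \theta\le j/d\,]. \tag{6}$$

It suffices to show that $\ell_d(j)\ge F(j/d)/C$ for all $d\geq 1$ and $0\le j\le d$.

(a) By Lemma 1 with $c=0$, both terms on the right of (6) are nonnegative. Write $x=j/d$. We first find $\varepsilon>0$ such that $\ell_d(j)\ge F(x)/4$ whenever $F(x)<\varepsilon$.

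If $f_0=0$, choose $x_0>0$ with $F(t)\le t/3$ on $[0,x_0]$, and put $\varepsilon=x_0/3$. Then $F(x)<\varepsilon$ implies $F(x)\le x/3$, and (3) gives $L(x)\ge F(x)$.

If $f_0>0$, choose $x_0>0$ with $f_0/2\le f\le2f_0$ on $(0,x_0]$, and put $\varepsilon=F(x_0)$. Then $F(x)<\varepsilon$ implies $x<x_0$. Since $\int_0^x\rho_d=x/2$, the last term of (6) is at least $f_0x/2\ge F(x)/4$.

Now suppose that $F(x)\ge\varepsilon$. Choose $\eta\in(0,1)$ such that every set of Lebesgue measure at most $\eta$ has probability at most $\varepsilon/2$ under $f$. For every $d$, the set $\{t\in[0,1]:\rho_d(t)<\eta\}$ has measure $\eta$. The last term of (6) is therefore at least $2\eta(F(x)-\varepsilon/2)\ge\eta F(x)$. This proves (a) with $C=\max\{4,1/\eta\}$.

(b) By monotonicity we may assume $F=F_*$. The probabilities $\pi_j=\mathbb P(\tau=j)$ satisfy $\pi_j=\pi_{d+1-j}$. Reflection about the point $j/d$ shows that $\pi_{j+1}\ge\pi_j$ for $j\le d/2$ and $\pi_{j+1}\le\pi_j$ for $j\ge d/2$.

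Let $\Lambda_j=\ell_d(j)-\mathbb P(\tau\le j)$. Then $\Lambda_0=0$ and $\Lambda_d=2\mathbb E\tau-d-1=0$. The increments $g_j=\Lambda_j-\Lambda_{j-1}$ satisfy

$$g_j=\sum_{i=j}^d(\pi_i-\pi_j),\qquad g_{j+1}-g_j=-(d-j)(\pi_{j+1}-\pi_j).$$

So $g_j$ is first non-increasing and then non-decreasing, and it ends at $g_d=0$. It is therefore first nonnegative and then nonpositive. Since $\Lambda_0=\Lambda_d=0$, every $\Lambda_j$ is nonnegative. ∎

Part (b) is attained when the spreader links to $k$ otherwise isolated nodes. For uniform thresholds it is the theorem of Schoenebeck and Tao [5].

## Spread in different network types

### Lattice networks

Define

$$I(x)=\frac{x^2}{2}-\int_0^xF(t)\,dt,\qquad x\in[0,1].$$

The condition $I\ge0$ says that $F$ dominates the uniform distribution in the second order. We show that a global cascade exists whenever this condition fails.

The mechanism is a wave on a two-dimensional lattice. It is due to Morris [4] and, for random thresholds, to Pęski [10], and it parallels threshold saturation in coding theory [11]. Lemma 2 is a version of Pęski's lattice result with a seed of fixed size. We include a proof, which finds the shape of the wave by a convex minimization similar to Zermelo's method for paired comparisons [12].

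**Lemma 2.** *Allow thresholds in $[0,\infty]$, and put $W(y)=y^2/2-\int_0^yQ$ for $0\le y\le F(1)$. Suppose that $\max W>0$, and let $y^*$ be the smallest maximizer. For every $\varepsilon>0$ and every sufficiently large $D$ in some infinite set of integers, there are arbitrarily large connected $D$-regular graphs with the following property. If a set $R$, whose size does not depend on $|V|$, is forced to adopt, then the expected number of adopters is at least $(y^*-\varepsilon)|V|$.*

*Proof.* We first construct the shape of the wave. For small $h>0$ and integers $j$ with $jh\le F(1)$, put $q_j=Q(jh)$ and

$$W_j=\frac{(jh)^2}{2}-h\sum_{i=1}^j(q_i+h),\qquad W_0=0 .$$

Then $|W_j-W(jh)|\le2h$. Let $J$ be the smallest maximizer of $W_j$. If $h$ is small enough, then $J\ge1$ and $(1-h/4)Jh\ge y^*-\varepsilon/2$. The inequalities $W_J>W_i$ read

$$\frac h2(J^2-i^2)>\sum_{j=i+1}^J(q_j+h),\qquad 0\le i<J. \tag{7}$$

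Let $Z$ be the first coordinate of a uniform point in the unit disc. Its distribution function $K$ is $1$-Lipschitz and satisfies $K(t)+K(-t)=1$. The function $M(t,t')=\mathbb E\max(t-Z,t')$ is at least $\max(t,t')$, and its partial derivatives are $K(t-t')$ and $K(t'-t)$. On $[0,\infty)^J$ consider

$$\Psi(t)=\frac h2\sum_{i,j}M(t_i,t_j)-\sum_j(q_j+h)t_j .$$

Let $i(\lambda)$ be the number of indices $j$ with $t_j\le\lambda$. Since the $q_j$ are non-decreasing,

$$\Psi(t)\ge\int_0^\infty\Big[\frac h2\big(J^2-i(\lambda)^2\big)-\sum_{j>i(\lambda)}(q_j+h)\Big]d\lambda .$$

By (7), the right-hand side is at least a positive constant times $\max_jt_j$. So $\Psi$ attains its minimum, and all its partial derivatives are nonnegative there. This gives numbers $t_j\ge0$ with

$$h\sum_{i=1}^JK(t_j-t_i)\ge q_j+h,\qquad j=1,\dots,J. \tag{8}$$

Next we define the graph. Place $N$ nodes at each site of a square lattice of mesh $1/n$ on a large torus. Join two distinct nodes if their sites are at distance at most $1$. Choose $n$ so large that, for every unit vector $e$ and every $t$, the fraction of lattice points $u$ in the unit disc with $\langle u,e\rangle\le t$ is at least $K(t)-h/4$.

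A node $v$ has *type* $j\in\{1,\dots,J\}$ if $U_v\in((j-1)h,jh]$, in which case $\theta_v\le q_j$. A site is *good* if it holds at least $(1-h/4)hN$ nodes of each type. For a point $z$ and a radius $r'$, let $P(z,r')$ consist of the nodes of type $j$ within distance $r'-t_j$ of $z$, for all $j$. Fix $r=\max_jt_j+2/h$.

We claim that if $P(z,r)$ has adopted and all sites within distance $r+2$ of $z$ are good, then $P(z,r+h/4)$ adopts. Take a node of type $j$ in the second set but not in the first. It lies at some distance $p$ from $z$, in some direction $e$, with $2/h<p\le r+h/4-t_j$. The site at offset $u$ from it, where $|u|\le1$, has distance from $z$ at most

$$p+\langle u,e\rangle+\frac1{2p}\le r-t_j+\langle u,e\rangle+\frac h2 .$$

The nodes of type $i$ at that site therefore belong to $P(z,r)$ if $\langle u,e\rangle\le t_j-t_i-h/2$. This holds for a fraction at least $K(t_j-t_i)-3h/4$ of the offsets. These sites are good, so the node's exposure is at least

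$$h\sum_{i=1}^J\big(K(t_j-t_i)-h\big)\ge q_j,$$

by (8) and $Jh\le1$. This proves the claim.

Since $P(z,r+h/4)\supset P(z',r)$ whenever $|z-z'|\le h/4$, the adopting set $P(z,r)$ can be moved along any path whose $(r+2)$-neighbourhood contains only good sites.

Finally, tile the torus by squares of integer side $S>2(r+2)$, with $S$ so large that all but a fraction $\varepsilon/4$ of the sites lie farther than $r+2$ from the boundary of their square. Call a square *open* if all its sites are good. Squares are open independently, with probability tending to $1$ as $N\to\infty$. We use the standard Peierls estimate for planar site percolation (see [13]): if this probability is close enough to $1$, any two given squares are joined by a path of side-adjacent open squares with probability at least $1-\varepsilon/4$, uniformly in the size of the torus.

Let $R$ consist of all nodes within distance $r$ of the centre of one square. In each square joined to this one, every typed node farther than $r+2$ from the boundary adopts. The expected fraction of adopters is thus at least $(1-\varepsilon/4)^2(1-h/4)Jh\ge y^*-\varepsilon$. This holds for every sufficiently large $N$, and the degree $D$ grows with $N$. ∎

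**Theorem 4.** *If $I(x)<0$ for some $x\in(0,1]$, then $F$ admits a global cascade. If the spreader may use weighted links, links of fixed total weight also give a spread linear in $|V|$ on regular graphs of arbitrarily large fixed degree.*

*Proof.* Put $y=F(x)$. Since $\int_0^xF=xy-\int_0^yQ$, we have $W(y)=(x-y)^2/2-I(x)>0$. So Lemma 2 applies, and we take $\varepsilon=y^*/2$. Moreover $F(1/2)>0$, because otherwise $\int_0^xF\le(x-1/2)^+\le x^2/2$.

Attach $D$ new pendant nodes to each node of $R$, and give each pendant node a unit link from the spreader. With probability $F(1/2)^{(D+1)|R|}$, all pendant nodes and all nodes of $R$ have thresholds at most $1/2$. On this event they all adopt. The event is independent of the remaining thresholds, and degrees outside $R$ are unchanged. Hence $\sigma\ge c|V|$, where $c>0$ and $k=D|R|$ do not depend on $|V|$.

For the second statement, omit the pendant nodes and set $k_v=D$ for $v\in R$. ∎

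We can now state the main result.

**Theorem 5.** *Let the thresholds be independent with a common quasi-unimodal density on $[0,1]$.*

*(a) If $m\ge1/2$ and $f_0\le1$, there is a constant $C$ such that $\sigma\le Ck$ on every unweighted undirected network.*

*(b) Otherwise $F$ admits a global cascade.*

*For unimodal densities, case (a) holds if and only if $m\ge1/2$.*

*Proof.* Part (a) is Theorem 3(a). If $m<1/2$, then $I(1)=m-1/2<0$. If $f_0>1$, then $I(x)<0$ for small $x>0$. In both cases Theorem 4 applies. The last sentence follows from Lemma 1 with $c=0$. ∎

The lattice also shows that the constant in Theorem 2 is exact for symmetric bell shapes.

**Theorem 6.** *Let the threshold density be unimodal on $[0,1]$ and symmetric about its mean $m>1/2$. Then the supremum of $\nu/k$ over all weighted undirected networks equals $1/(2m-1)$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, fix $\beta\in(2m-1,1)$. Give every node of a $D$-regular graph a link of weight $D\beta/(1-\beta)$. The process is then the one on the graph alone, with thresholds $\theta'=(\theta-\beta)^+/(1-\beta)$.

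By symmetry, $\theta$ lies in $[2m-1,1]$. The variable $\theta_*=(\theta-2m+1)/(2-2m)$ is therefore unimodal on $[0,1]$ and symmetric about $1/2$. If $Q_*$ is its quantile function, then $y-Q_*(y)$ is odd about $1/2$ and nonnegative on $[1/2,1]$. Hence $\int_u^1(y-Q_*(y))\,dy\ge0$ for all $u$.

Since $\theta'<\theta_*$ almost surely, the function $W$ of $\theta'$ satisfies $W(1)>W(u)$ for all $u<1$. Lemma 2 thus applies with $y^*=1$. Increase the links to $R$ until all of $R$ adopts with probability at least $1-\varepsilon$. The extra weight does not depend on $|V|$, so

$$\nu\ge(1-\varepsilon)^2\frac{D|V|}{1-\beta},\qquad k=\frac{\beta D|V|}{1-\beta}+O(1).$$

Let $|V|\to\infty$, then $\varepsilon\to0$, and then $\beta\downarrow2m-1$. ∎

### Trees

The other term in Theorem 2 is also needed. Link the spreader to the root of a deep tree in which the root and all inner nodes have degree $d$. As the depth grows, the reach has lower limit at least

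$$dF(1/d)\sum_{j\ge0}\big((d-1)F(1/d)\big)^j .$$

For $f_0<1$ this tends to $f_0/(1-f_0)$ as $d\to\infty$.

Trees also show that Theorem 5 needs its assumption on the shape of the density. Put mass $0.55$ uniformly on $[0.32,0.33]$ and mass $0.45$ uniformly on $[0.99,1]$. Then $m>1/2$ and $f_0=0$. We even have $I>0$ on $(0,1]$, because for $x\ge0.32$

$$I(x)\ge x^2/2-0.55(x-0.32)-0.0045\ge0.02 .$$

Yet with $d=3$ we have $(d-1)F(1/d)=1.1$, so a single link gives unbounded spread as the depth grows.

This density rises, falls and rises again. Every monotonicity pattern that is not quasi-unimodal contains that one. Among classes defined by a monotonicity pattern, the quasi-unimodal class is therefore the largest on which Theorem 5 holds.

### Networks of weak ties

The last example relies on neighbours that carry a large share of a node's weight. Call a network *$\delta$-fine* if $w(u,v)\le\delta d_v$ for all $u,v\in V$. The spreader's links are not restricted.

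For such networks no assumption on shape is needed. The quadratic potential used below is Pęski's [10]. What we add is that the error can be bounded in terms of the cascade itself, so that Theorem 1 absorbs it and the size of the network drops out.

**Theorem 7.** *Suppose that $I>0$ on $(0,1]$ and $\limsup_{x\downarrow0}F(x)/x<1$. Then there are $\delta>0$ and $C$, depending only on $F$, such that $\nu\le Ck$ on every $\delta$-fine weighted undirected network.*

*Proof.* Put $T=\sum_vd_v\,\mathbb E[X_v+F(X_v)]$, so that $\nu\le T$. The main step is to show that every $\delta$-fine network with $\delta\le1$ satisfies

$$\sum_vd_v\,\mathbb E\,I(F(X_v))\le k+2\delta^{1/4}T. \tag{9}$$

Fix distinct nodes $u,v$ and condition on all other thresholds. Let $B$ be the final set with both nodes blocked, and put $p_u=F(x_u(B))$ and $p_v=F(x_v(B))$. Then

$$F(X_u)=p_u+\Delta_u\mathbf 1\{U_v\le p_v\},\qquad F(X_v)=p_v+\Delta_v\mathbf 1\{U_u\le p_u\},$$

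where $\Delta_u,\Delta_v\ge0$ do not depend on $U_u$ or $U_v$. By (1), both nodes adopt with conditional probability $p_up_v+p_u\Delta_v+p_v\Delta_u$. The conditional mean of $F(X_u)F(X_v)$ is $(p_u+p_v\Delta_u)(p_v+p_u\Delta_v)$. Subtracting and averaging gives

$$\mathbb P(u,v\in A)\le\mathbb E[F(X_u)F(X_v)]+e_{uv}+e_{vu},\qquad e_{uv}=\mathbb E[p_v(1-p_v)\Delta_u].$$

Take expectations in (4) and use $yy'\le(y^2+y'^2)/2$. With $G(x)=\mathbb E[\theta;\theta\le x]-F(x)^2/2$, we obtain

$$\sum_vd_v\,\mathbb E\,G(X_v)\le k+\sum_u\sum_{v\neq u}w(u,v)\,e_{uv}. \tag{10}$$

For $y=F(x)$ we have $\int_0^yF=\mathbb E(y-\theta)^+\ge\mathbb E[y-\theta;\ \theta\le x]$. This rearranges to $G(x)\ge I(F(x))$.

To bound the last sum in (10), fix $u$ and block it. Write $Y=F(X_u)$ and $\alpha_v=w(u,v)/d_u\le\delta$. For each $v\ne u$, with $p_v$ and $\Delta_u$ defined for the pair $(u,v)$, put

$$Z_v=(1-p_v)\Delta_u\mathbf 1\{U_v\le p_v\}.$$

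Then $\mathbb EZ_v=e_{uv}$ and $0\le Z_v\le Y\,\mathbf 1\{v\in A^u\}$.

Reveal the process one test at a time, following a fixed rule. Each test takes a node that has not yet adopted and asks whether its threshold is at most its current exposure. Put $\gamma=\delta^{1/4}$. Stop when the current set $B'$ of adopters satisfies $\sum_{v\in B'}\alpha_v\ge\gamma$, or when the process has ended. Let $\mathcal E$ be the event that this sum reaches $\gamma$, and let $H$ be the record of the tests.

The nodes of $B'$ contribute at most $(\gamma+\delta)Y$ to $\sum_v\alpha_vZ_v$. Outside $\mathcal E$ we have $B'=A^u$, and the other nodes contribute nothing.

Now condition on a record $H$ in $\mathcal E$. The $U_v$ remain independent, and for $v\notin B'$ the variable $U_v$ is uniform on an interval $(a_v,1)$. Put

$$\xi_v=1-2\,\frac{U_v-a_v}{1-a_v},\qquad p'=\frac{(p_v-a_v)^+}{1-a_v}.$$

If $p'>0$, then $1-p_v\le1-p'$. Averaging over $U_v$ alone therefore gives

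$$\mathbb E_{U_v}Z_v=(1-p_v)\Delta_up'\le\Delta_up'(1-p')=\mathbb E_{U_v}[Y\xi_v].$$

The $\xi_v$ are independent, centred and bounded by $1$, and $0\le Y\le1$. By the Cauchy–Schwarz inequality,

$$\sum_{v\notin B'}\alpha_v\mathbb E[Z_v\mid H]\le\mathbb E\Big[Y\sum_{v\notin B'}\alpha_v\xi_v\ \Big|\ H\Big]\le\Big(\sum_v\alpha_v^2\Big)^{1/2}\le\sqrt\delta .$$

On $\mathcal E$ we have $X_u\ge\gamma$, so $\mathbb P(\mathcal E)\le\mathbb EX_u/\gamma$. Altogether

$$\sum_{v\ne u}\alpha_ve_{uv}\le(\gamma+\delta)\,\mathbb EY+\frac{\sqrt\delta}{\gamma}\,\mathbb EX_u\le2\delta^{1/4}\,\mathbb E[X_u+F(X_u)].$$

Inserting this in (10) proves (9).

It remains to combine (9) with Theorem 1. Choose $\kappa\in(0,1)$ and $x_0>0$ with $F(x)\le\kappa x$ on $[0,x_0]$. Put

$$\varepsilon=\min\{\kappa x_0,(1-\kappa)/2\},\qquad c=\frac{1-\kappa}4,\qquad \Gamma=\frac{2}{\min_{[\varepsilon,1]}I}.$$

If $F(x)\le\varepsilon$, then $F(x)\le\kappa x$, and (3) gives $L(x)\ge(1-\kappa)x/2\ge c(x+F(x))$. If $F(x)>\varepsilon$, then $L(x)+\Gamma I(F(x))\ge-1+2\ge c(x+F(x))$. As $I\ge0$, we conclude that

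$$L(x)+\Gamma I(F(x))\ge c\,(x+F(x))\quad\text{for all }x\in[0,1].$$

Theorem 1 and (9) now yield $cT\le(1+\Gamma)k+2\Gamma\delta^{1/4}T$. If $\delta^{1/4}\le c/(4\Gamma)$, this gives $\nu\le T\le2(1+\Gamma)k/c$. ∎

The regular graphs in Theorem 4 can be made arbitrarily fine. For distributions with a derivative at zero, Theorems 4 and 7 therefore settle the weak-tie case, except when $I\ge0$ holds with $F'(0)=1$ or with a zero in $(0,1]$.

## Application: Common threshold distributions

Table 1 applies Theorems 3 and 5 to three standard families. Each distribution in the last column stochastically dominates a unimodal distribution that is symmetric about $1/2$, so Theorem 3(b) applies. For the interval, shift it to the left. For the truncated normal, move the location to $1/2$. For the beta distribution, compare with $\mathrm{Beta}(\beta,\beta)$ if $\beta\ge1$ and with the uniform distribution if $\beta<1$.

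**Table 1. Spread in unweighted undirected networks.**

| Threshold distribution | Admits a global cascade | $\sigma\le k$ on every network |
|---|---|---|
| Uniform on $[a,b]\subset[0,1]$, $a<b$ | $a+b<1$ | $a+b\ge1$ |
| Normal with location $\mu$, truncated to $[0,1]$ | $\mu<1/2$ | $\mu\ge1/2$ |
| $\mathrm{Beta}(\alpha,\beta)$ | $\alpha<\max\{1,\beta\}$ | $\alpha\ge\max\{1,\beta\}$ |

These families have no intermediate regime. Either a link yields at most one expected adopter in every network, or a fixed number of links reaches a constant fraction of some arbitrarily large networks. The uniform distribution on $[0,1]$, which is used in [1] and [2], lies exactly on the boundary.

The bounds also limit what optimization can add. If the density is at least $\lambda>0$ throughout $[0,1]$, node $v$ adopts with probability at least $\lambda k_v/d_v$, so every placement of links has $\nu\ge\lambda k$. Under the assumptions of Theorem 2, every placement is then within a constant factor of the best possible reach for the same total weight. That factor does not depend on the network.

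## Discussion

First, the bounds depend on mutual influence, but exact symmetry is not essential. Let $w(u,v)$ be the influence of $u$ on $v$ in a directed network, and let $o_u=\sum_v(w(u,v)-w(v,u))^+$ be the unreciprocated influence of $u$. Inequality (4) holds if each pair in $A$ is counted with the larger of its two weights. The same calculation then gives (5) with $k+\sum_{u\in A}o_u$ on the right. So if $L\ge cF$ and $o_u\le\gamma d_u$ for all $u$, with $\gamma<c$, then $\nu\le k/(c-\gamma)$. This is consistent with the gap between unidirectional and bidirectional networks observed in [1].

Second, we assumed independent thresholds with a common distribution. The proof of Theorem 1 treats one node at a time, so it remains valid when each node has its own distribution and its own loss function. Independence is essential to that proof.

Third, Theorem 5(b) asserts that a suitable network exists. It does not say that a given network supports a cascade, and the constants in the construction are poor.

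Finally, we have not characterized all threshold distributions on all undirected networks. In general, $L\ge cF$ for some $c>0$ is sufficient for bounded reach per link, and $I\ge0$ is necessary. The example in subsection "Trees" shows that $I\ge0$ is not sufficient. The exact condition for densities that rise, fall and rise again, in networks with strong ties, remains open.

## Conclusion

For independent thresholds with a common quasi-unimodal density, two numbers decide whether a few links can start a global cascade in some unweighted undirected network: the mean threshold and the density at zero. If the mean is at least $1/2$ and the density at zero is at most $1$, the spread is at most a constant times the number of links, whatever the network and however the links are chosen. If either condition fails, some networks allow a fixed number of links to reach a constant fraction of the population in expectation.

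## References

1. Oostenbroek MHW, van der Leij MJ, Meertens QA, Diks CGH, Wortelboer HM. Link-based influence maximization in networks of health promotion professionals. PLoS ONE. 2021; 16(8):e0256604.
2. Kempe D, Kleinberg J, Tardos É. Maximizing the spread of influence through a social network. In: Proceedings of KDD 2003. p. 137–146.
3. Granovetter M. Threshold models of collective behavior. American Journal of Sociology. 1978; 83(6):1420–1443.
4. Morris S. Contagion. Review of Economic Studies. 2000; 67(1):57–78.
5. Schoenebeck G, Tao B. Influence maximization on undirected graphs: Toward closing the (1−1/e) gap. ACM Transactions on Economics and Computation. 2020; 8(4).
6. Lim Y, Ozdaglar A, Teytelboym A. A simple model of cascades in networks. Working paper; 2015.
7. Watts DJ. A simple model of global cascades on random networks. Proceedings of the National Academy of Sciences. 2002; 99(9):5766–5771.
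8. Lelarge M. Diffusion and cascading behavior in random networks. Games and Economic Behavior. 2012; 75(2):752–775.
9. Meador-Woodruff A, Ghoshal G. Interplay between network heterogeneity and activation thresholds in global cascades. arXiv:2610.33927; 2026.
10. Pęski M. Random utility coordination games on networks. Theoretical Economics. 2025; 20:583–622. Earlier version: Fuzzy conventions, arXiv:2108.13474.
11. Kudekar S, Richardson TJ, Urbanke RL. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. IEEE Transactions on Information Theory. 2011; 57(2):803–834.
12. Zermelo E. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift. 1929; 29:436–460.
13. Grimmett G. Percolation. 2nd ed. Berlin: Springer; 1999.
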